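# Sharp Worst-Case Analysis of SHIV's Safe Set

Claude

*Autonomous unpublished manuscript*

## I. Problem Statement

SHIV [6] is a variant of DAgger [10] that skips the supervisor's label at every state that a One Class SVM declares safe. Its guarantee rests on a bound for how far a safe state can lie from the training data. Our goal is to find the exact worst-case value of this distance and of the loss it causes.

For the kernel $e^{-\|x-y\|^2/\sigma^2}$ on $\mathbb{R}^d$, $d\ge2$, and any SVM parameter $0<\nu<1$, we prove the following.

1. Over data sets with at most $n\ge3$ distinct states, repeats allowed, the supremum of the squared distance is exactly $\sigma^2s(n,d)$. The number $s(n,d)$ is defined by an energy problem on the sphere, and
$$s(n,d)=\min\{\log n,\;c_*d\}+O(1),\qquad c_*\approx0.826 .$$
As $n\to\infty$ it tends to the root $s_d$ of an explicit equation.
2. For $L$-Lipschitz scalar supervisors, noiseless labels and learners that fit their labels, the best worst-case limiting loss of SHIV is exactly $L^2\sigma^2s_d$.
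3. For $d\ge4$ and $n\ge24$, no scale mixture of Gaussian kernels improves on the distance in item 1, when kernels are compared at the same ability to bridge the gap between two examples.

**Tasks and Policies.** A task consists of a compact state space $\mathcal X\subset\mathbb R^d$, an initial distribution, Markov dynamics with controls in $\mathbb R$, a horizon $T$, and a deterministic supervisor $\tilde\pi$ with $|\tilde\pi(x)-\tilde\pi(y)|\le L\|x-y\|$. A data set is a list of states, each carrying its label $\tilde\pi(x)$. A state labeled twice is listed twice.

A learner is a measurable map from data sets to policies $\pi:\mathbb R^d\to\mathbb R$. It is *consistent* if its policy reproduces every label. Minimizing training loss over a class that contains the supervisor is one example.

**Objective.** Let $\pi_N$ be the policy at iteration $N$ and $x_0,\dots,x_T$ its rollout. We study the surrogate loss
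$$J_N=\mathbb E\Big[\frac1T\sum_{t=1}^T\big(\pi_N(x_t)-\tilde\pi(x_t)\big)^2\Big],$$
where the expectation covers the demonstrations and all rollouts.

## II. Safe States and Their Reach

Given a list $\mathcal D=(x_1,\dots,x_m)$, the One Class SVM [12] solves
$$\min_\alpha\sum_{i,j}\alpha_i\alpha_jk(x_i,x_j)\quad\text{s.t.}\quad 0\le\alpha_i\le\frac1{\nu m},\quad\sum_i\alpha_i=1 .$$
It returns $f=\sum_i\alpha_ik(x_i,\cdot)$ and an offset $\rho$ satisfying the optimality conditions
$$\alpha_i>0\Rightarrow f(x_i)\le\rho,\qquad \alpha_i<\tfrac1{\nu m}\Rightarrow f(x_i)\ge\rho. \tag{1}$$
As in [6], a state is *safe* if $f(x)>\rho$ and *risky* otherwise. We define the *reach* of the kernel as
$$F_k(n,d)=\sup\{\operatorname{dist}(x,\mathcal D)^2:\ \mathcal D\subset\mathbb R^d\text{ has at most }n\text{ distinct states},\ x\text{ is safe}\}.$$

Apart from [6], the closest work concerns the modes of Gaussian mixtures. Gaussians at the vertices of a regular simplex can create an extra mode at its center. This was found for the triangle by Duistermaat and developed in [2], [4]. Lee et al. [7, Observation 4] bound the distance from the global mode to the data in terms of its height. Zickert and Yarman [13] show that every local maximum lies within squared distance $d\sigma^2/2$ of the data, and that this is sharp. A safe state need not be a local maximum, and $c_*>1/2$ shows that it can lie farther out.

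The reach will be expressed through the weighted energy
$$\mathcal E_{n,d}(s)=\min\sum_{i,j=1}^np_ip_j\,e^{s(2v_i\cdot v_j-1)}, \tag{2}$$
minimized over unit vectors $v_1,\dots,v_n\in\mathbb R^d$ and probability vectors $p$. For fixed $(v,p)$ the sum is convex in $s$, equals $1$ at $s=0$, and is at least $e^s/n$. The minimum is continuous in $s$ by compactness. Hence $\{s>0:\mathcal E_{n,d}(s)<1\}$ is an open interval, which we write as $(0,s(n,d))$, and
$$\mathcal E_{n,d}(s(n,d))=1,\qquad s(n,d)\le\log n .$$
The number $s(n,d)$ is nondecreasing in both arguments. An equilateral triangle gives $\mathcal E_{3,2}(1)\le(e+2e^{-2})/3<1$, so $s(n,d)>1$ whenever $n\ge3$ and $d\ge2$.

The uniform measure on the sphere has energy
$$I_d(s)=e^{-s}\sum_{j\ge0}\frac{\Gamma(d/2)\,s^{2j}}{j!\,\Gamma(j+d/2)} .$$
This function is strictly convex and tends to infinity, with $I_d(0)=1$ and $I_d'(0)=-1$. We define $s_d$ as the unique positive root of $I_d(s)=1$. For example, $s_2\approx1.357$ and $s_3\approx2.154$.

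## III. SHIV with a Consistent Learner

The first data set $\mathcal D_1$ consists of $M\ge1$ independent supervisor trajectories. Iteration $N$ has two steps.

### A. Step 1

The learner computes $\pi_N$ from $\mathcal D_N$, and the SVM is trained on the states of $\mathcal D_N$.

In [6], badly fitted examples are moved to a second SVM, which can only remove states from the safe set. Our upper bound on the reach therefore holds for that full rule too. A consistent learner has no badly fitted examples, so the second SVM removes nothing.

### B. Step 2

The policy $\pi_N$ is rolled out once. The risky states of the rollout are labeled and appended to form $\mathcal D_{N+1}$. DAgger would append all of them.

## IV. Theoretical Analysis

We first recall the known bound. We then treat the reach, the loss and the choice of kernel in turn. Proofs for the Gaussian kernel are written with $\sigma=1$, which is a rescaling of the states.

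**Earlier Analysis.** Lemma 4.3 of [6] bounds the squared distance from a safe state to the data by $\sigma^2\log\frac1{\nu\rho}$. Theorem 4.4 of [6] adds a multiple of this term, and the training error, to DAgger's guarantee. The multiple is printed as $2L$. With the usual Lipschitz constant a squared loss scales as $L^2$, which is the scaling used here. For $n$ widely separated states $\rho$ is close to $1/n$, so the bound grows without limit even in the plane.

**Reach Analysis.** The difficulty is that the data can lie at many different distances from a safe state. The first lemma lets us move them all to one sphere without losing anything.

*Lemma 4.1:* Let $s\ge1$ and $\|x\|^2,\|y\|^2\ge s$, and let $t$ be the cosine of the angle between $x$ and $y$. Define
$$G(x,y)=\frac{s}{\|x\|^2}\Big(e^{2x\cdot y-\|x\|^2}-1\Big).$$
Then $G(x,y)+G(y,x)\ge2\big(e^{s(2t-1)}-1\big)$.

*Proof:* By symmetry assume $a=\|y\|/\|x\|\ge1$. Put $\phi(b,z)=s(e^{bz}-1)/b$ for $b>0$. This is nondecreasing in $z$. It is also nondecreasing in $b$, because $b\mapsto e^{bz}$ is convex. We have
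$$G(x,y)+G(y,x)=\phi(\|x\|^2,2ta-1)+\phi(\|y\|^2,2t/a-1).$$

If $t\ge0$, then
$$\begin{aligned}
G(x,y)+G(y,x)&\ge e^{s(2ta-1)}+e^{s(2t/a-1)}-2\\
&\ge2e^{s(t(a+1/a)-1)}-2\\
&\ge2e^{s(2t-1)}-2 .
\end{aligned}$$
The three lines use monotonicity in $b$, convexity of the exponential, and $a+1/a\ge2$.

If $t<0$, put $c=-2st>0$ and $h=s+c\ge1$. Since $\|y\|^2\ge sa^2$ and $2t/a\ge2t$,
$$\begin{aligned}
G(x,y)+G(y,x)&\ge\phi(s,2ta-1)+\phi(sa^2,2t-1)\\
&=2(e^{-h}-1)+R(h,a)-Q,
\end{aligned}$$
where
$$R(h,a)=1-e^{-h}-\frac{1-e^{-ha^2}}{a^2},\qquad Q=e^{-s}(e^{-c}-e^{-ca}).$$
As $-h=s(2t-1)$, it remains to show $R(h,a)\ge Q$.

We have $\partial_hR=e^{-h}-e^{-ha^2}\ge0$, so $R(h,a)\ge R(1,a)$. Also $e^{-c}-e^{-ca}=\int_1^ace^{-cr}dr\le e^{-1}\log a$, so
$$Q\le\min\{e^{-1},\,e^{-2}\log a\}.$$
For $a\ge2$ we get $R(1,a)\ge\frac34-e^{-1}>e^{-1}$. For $1\le a\le2$,
$$R(1,a)=\int_1^{a^2}\frac{1-(1+b)e^{-b}}{b^2}\,db\ge\Big(1-\frac2e\Big)(1-a^{-2})\ge e^{-2}\log a .$$
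The last step uses $1-2/e>e^{-2}$ and $1-a^{-2}\ge\log a$. The latter holds at $a=1$ and $a=2$, and in between by concavity in $\log a$. ■

The second lemma identifies the output of the SVM on our examples. Let $C$ be a finite set with positive probability weights $p$, and put $f_p=\sum_{c\in C}p_ck(c,\cdot)$. Call $(C,p)$ *balanced* if $f_p$ takes a constant value $\rho_p$ on $C$.

To *balance* a finite set, minimize $\sum p_cp_{c'}k(c,c')$ over probability weights and discard the points of weight zero. By the first-order conditions the result is balanced, and $\rho_p$ is the minimum value.

*Lemma 4.2:* Let $k$ be strictly positive definite and $(C,p)$ balanced. Let $\mathcal D$ be a list of $m$ states, each of which lies in $C$ or satisfies $f_p>\rho_p$. If every $c\in C$ occurs more than $\nu mp_c$ times, then the SVM returns $f=f_p$ and $\rho=\rho_p$.

*Proof:* Share the weight $p_c$ equally among the copies of $c$, and give all other entries weight zero. Every weight is below $1/(\nu m)$, and (1) holds with offset $\rho_p$, so this solution is optimal. By strict positive definiteness, every optimal solution gives each state the same total weight, so $f=f_p$. In any such solution some copy of $c$ has positive weight and some copy has weight below $1/(\nu m)$. Then (1) forces $\rho=\rho_p$. ■

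*Theorem 4.3:* Let $n\ge3$, $d\ge2$ and $0<\nu<1$. For the Gaussian kernel,
$$F_k(n,d)=\sigma^2s(n,d).$$
Every safe state has squared distance strictly less than this value.

*Proof:* Translate a safe state to the origin and let $s=\operatorname{dist}(0,\mathcal D)^2$. Since $s(n,d)>1$, we may assume $s\ge1$. Merge repeated states, keep those of positive weight, and define probability weights $p_j=\alpha_je^{-\|x_j\|^2}/f(0)$. By (1), each remaining state has $f(x_i)\le\rho<f(0)$, so
$$\sum_jp_je^{2x_i\cdot x_j-\|x_i\|^2}=\frac{f(x_i)}{f(0)}<1 .$$
With $v_i=x_i/\|x_i\|$, it follows that
$$\begin{aligned}
0&>\sum_{i,j}p_ip_jG(x_i,x_j)\\
&\ge\sum_{i,j}p_ip_je^{s(2v_i\cdot v_j-1)}-1\\
&\ge\mathcal E_{n,d}(s)-1 .
\end{aligned}$$
The first line sums the preceding inequalities with weights $p_is/\|x_i\|^2$. The second symmetrizes in $i,j$ and applies Lemma 4.1. The third is (2). Thus $s<s(n,d)$.

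Conversely, let $0<s<s(n,d)$, take a minimizer in (2), and put $x_i=\sqrt s\,v_i$. Then
$$\sum_{i,j}p_ip_jk(x_i,x_j)=e^{-s}\mathcal E_{n,d}(s)<e^{-s}.$$
Balancing gives $(C,p)$ with
$$|C|\le n,\qquad \|c\|^2=s\ \text{ for }c\in C,\qquad f_p(0)=e^{-s}>\rho_p. \tag{3}$$
List each $c$ exactly $\lceil jp_c\rceil$ times, where $j$ is so large that $j>\nu(j+n)$. By Lemma 4.2 the origin is safe. ■

A *sharp configuration* is a finite subset of the unit sphere that has $r$ inner products between distinct points and is a spherical $(2r-1)$-design [3]. Examples are regular polygons, simplices, cross polytopes, the icosahedron, and the minimal vectors of the $E_8$ and Leech lattices.

*Corollary 4.4:* Let $n\ge3$ and $d\ge2$.

(a) If $V\subset\mathbb R^d$ has $n$ points and is a sharp configuration or the 600-cell, then $s(n,d)$ is the positive root of $\sum_{v,v'\in V}e^{s(2v\cdot v'-1)}=n^2$.

(b) $s(n,d)\le s_d$, and $s(n,d)\to s_d$ as $n\to\infty$.

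(c) $|s(n,d)-\min\{\log n,c_*d\}|$ is bounded by an absolute constant, where $c_*\approx0.826$ is the positive zero of
$$\psi(c)=\max_{|t|<1}\Big[c(2t-1)+\tfrac12\log(1-t^2)\Big].$$

*Proof:* (a) The function $a(t)=e^{s(2t-1)}$ has all derivatives nonnegative. For such $a$ and $V$, Cohn and Kumar [3, Sections 4–7] construct a polynomial $h\le a$ on $[-1,1]$, with Gegenbauer coefficients $h_j\ge0$ for $j\ge1$, such that $\sum_{v\ne v'}a(v\cdot v')=n^2h_0-nh(1)$. We apply it with weights, as in [1, Theorem 2.1]:
$$\begin{aligned}
\sum_{i,j}p_ip_ja(v_i\cdot v_j)&\ge\sum_{i,j}p_ip_jh(v_i\cdot v_j)+(a(1)-h(1))\sum_ip_i^2\\
&\ge h_0+\frac{a(1)-h(1)}n .
\end{aligned}$$
The second line uses positive definiteness of the Gegenbauer polynomials and $\sum p_i^2\ge1/n$. Its value is the energy of $V$ with equal weights, so $V$ minimizes (2).

(b) The kernel $a(v\cdot v')$ is positive semidefinite, and its average against the uniform measure $\omega$ is the constant $I_d(s)$. So the energy of $p$ is $I_d(s)$ plus the nonnegative energy of $p-\omega$. For an upper bound, take the expected energy of $n$ independent uniform points with equal weights. Together these give
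$$I_d(s)\le\mathcal E_{n,d}(s)\le\frac{e^s}n+I_d(s), \tag{4}$$
which implies (b).

(c) The function $\psi$ is convex, with $\psi(0)=0$, $\psi'(0)=-1$ and $\psi(1)>0$ (take $t=0.8$). So it has one positive zero $c_*<1$, with $\psi'(c_*)>0$. Convexity also gives $\kappa>0$ such that $\psi(c)\le-\kappa\min\{c,c_*-c\}$ on $[0,c_*]$. Now
$$I_d(cd)=\frac{\int_{-1}^1e^{cd(2t-1)}(1-t^2)^{(d-3)/2}dt}{\int_{-1}^1(1-t^2)^{(d-3)/2}dt}.$$
For $0\le c\le1$, the maximizer in $\psi$ solves $t/(1-t^2)=2c$ and lies in $[0,0.8]$. The maximized function has second derivative at most $-1$. Laplace's method therefore applies uniformly in $c$, and gives an absolute constant $A$ with
$$A^{-1}e^{d\psi(s/d)}\le I_d(s)\le Ae^{d\psi(s/d)}\qquad(0\le s\le d).$$

The left inequality gives $s_d\le c_*d+O(1)$. With (b) and $s(n,d)\le\log n$, this proves the upper bound.

For the lower bound, fix $B$ with $e^{-B}+Ae^{-\kappa B}<1$ and let $s=\min\{\log n,c_*d\}-B$. If $s\ge B$, then (4) gives $\mathcal E_{n,d}(s)<1$, so $s(n,d)>s$. Otherwise $\min\{\log n,c_*d\}<2B$, and $s(n,d)>0$ suffices. ■

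For instance, $s(3,d)=\log(1+\sqrt3)$, and the $E_8$ roots give $s(240,8)\approx5.211$.

Repeated states are not needed to approach $s_d$. In the list built from (3), replace the copies by distinct nearby states. As the perturbation vanishes, every limit of SVM solutions solves the original problem, so $f\to f_p$ uniformly. Some weight is below $1/(\nu m)$, so $\rho\le\max_if(x_i)\to\rho_p$, and the origin stays safe.

**Loss Analysis.** A bad data set does not yet give a bad run, since SHIV collects its own data and retrains. The next theorem shows that distant safe states can persist forever. Part (b) uses an unrecoverable mistake, as in the lower bound of Ross and Bagnell [9]. Part (c) needs no such device.

*Theorem 4.5:* Let $d\ge2$, $0<\nu<1$ and $\delta>0$, and use the Gaussian kernel.

(a) There is a consistent learner with $L$-Lipschitz policies for which $\limsup_NJ_N\le L^2\sigma^2s_d$ on every task.

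(b) For every consistent learner and every $M\ge1$, there is a task on which $J_N\ge L^2\sigma^2(s_d-\delta)$ for every $N$.

(c) For every sufficiently large $M$ there are a finite state space, a horizon, dynamics that ignore the control, and a finite family of $L$-Lipschitz supervisors with the following property. For every consistent learner and every $N$, the average of $J_N$ over the family is at least $(1-\nu)L^2\sigma^2(s_d-\delta)$.

In particular,
$$\inf_{\text{consistent learners}}\ \sup_{\text{tasks}}\ \limsup_{N\to\infty}J_N=L^2\sigma^2s_d .$$

*Proof:* (a) Use the midpoint of McShane's extensions [8]:
$$\pi(x)=\tfrac12\min_i\big(\tilde\pi(x_i)+L\|x-x_i\|\big)+\tfrac12\max_i\big(\tilde\pi(x_i)-L\|x-x_i\|\big).$$
This policy is consistent and $L$-Lipschitz. The minimum and maximum enclose $\tilde\pi(x)$ and differ by at most $2L\operatorname{dist}(x,\mathcal D)$. So the loss at $x$ is at most $L^2\operatorname{dist}(x,\mathcal D)^2$.

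Call rollout $N$ *far* if it visits a state at squared distance at least $s_d$ from $\mathcal D_N$. By Theorem 4.3 and Corollary 4.4(b), that state is risky and gets labeled. One such state from each far rollout gives a $\sqrt{s_d}$-separated subset of $\mathcal X$. The number of far rollouts is thus bounded by a packing number, so $\Pr(\text{rollout }N\text{ is far})\to0$. The claim follows from
$$J_N\le L^2s_d+L^2\operatorname{diam}(\mathcal X)^2\Pr(\text{rollout }N\text{ is far}).$$

For (b) and (c), fix $0<s_0<s<s_d$. Corollary 4.4(b) provides $n$ with $s<s(n,d)$, and hence a balanced pair $(C,p)$ as in (3). It has at least two points, since $\rho_p<1$.

(b) Fix $c\in C$. Then
$$\frac{d}{dr}f_p(rc)\Big|_{r=1}=-2\sum_{c'}p_{c'}k(c,c')\,(c-c')\cdot c<0 .$$
So there is a segment $S=\{rc:r_1\le r\le r_2\}$, with $0<r_1<r_2<1$, on which $f_p>\rho_p$ and $\|x\|^2>s_0$. Let $\mathcal X=C\cup S\cup\{0\}$.

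We first choose the supervisor at random. Let $\zeta$ be a uniform sign. Independently, let $P$ be a polynomial of degree $M$ whose coefficients are independent and uniform on $[-\epsilon,\epsilon]$. Set
$$\tilde\pi=0\text{ on }C,\qquad\tilde\pi(rc)=P(r)\text{ on }S,\qquad\tilde\pi(0)=\zeta L\sqrt{s_0}.$$
For small $\epsilon$ every such function is $L$-Lipschitz, because $\operatorname{dist}(S,C)>0$ and $\operatorname{dist}(0,S\cup C)>\sqrt{s_0}$.

The initial state is uniform on $S$. From $x\in S$, the control $\tilde\pi(x)$ leads to a state drawn from $p$, and any other control leads to $0$. From $C$, the next state is drawn from $p$. The state $0$ is absorbing.

The list $\mathcal D_1$ holds $M$ states of $S$ and $MT$ independent draws from $p$. Let $\Omega$ be the event that each $c'\in C$ occurs more than $\nu M(T+1)p_{c'}$ times. Then $\Pr(\Omega)\to1$ as $T\to\infty$. On $\Omega$, Lemma 4.2 makes all of $S\cup\{0\}$ safe.

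Condition on the demonstrated states and on a new initial state $x_0$. The $M+1$ initial states are almost surely distinct. Their Vandermonde matrix is then invertible, so their labels have a joint density. Since $\pi_1(x_0)$ depends only on the first $M$ of these labels, $\pi_1(x_0)\ne\tilde\pi(x_0)$ almost surely. The rollout therefore spends times $1,\dots,T$ at the origin, and on $\Omega$ it requests no label. By induction, almost surely on $\Omega$, the same happens at every iteration and $\pi_N=\pi_1$.

The data $\mathcal D_1$ and the event $\Omega$ are independent of $\zeta$, so
$$\mathbb E\Big[\mathbf 1_\Omega\big(\pi_1(0)-\zeta L\sqrt{s_0}\big)^2\Big]\ge\Pr(\Omega)L^2s_0 .$$
By Fubini's theorem we can fix $(P,\zeta)$ so that both this inequality and the almost sure statement hold. For that task, $J_N\ge\Pr(\Omega)L^2s_0$ for all $N$. Take $s_0$ close to $s_d$ and $T$ large.

(c) Fix $\nu<\beta'<\beta<1$ and $0<\epsilon<1$. Let $M$ be large enough that a binomial$(M,\beta)$ variable is at least $\beta'M$ with probability at least $1-\epsilon$. Choose $K\ge M/\epsilon$ centers $z_1,\dots,z_K$, and put $\bar C=\bigcup_j(z_j+C)$.

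As the centers move apart, the Gram matrix $W$ of $\bar C$ tends to an invertible block diagonal matrix. So $W^{-1}\mathbf 1$ tends to $K$ copies of the positive vector $p/\rho_p$. For distant centers, normalizing $W^{-1}\mathbf 1$ therefore gives a balanced pair $(\bar C,\bar p)$, and
$$f_{\bar p}(z_j)/\rho_{\bar p}\to f_p(0)/\rho_p>1 .$$
Fix centers at mutual distance at least $2\sqrt s$ for which $\bar p$ is positive and all these ratios exceed $1$. The supervisors equal $0$ on $\bar C$ and $\zeta_jL\sqrt{s_0}$ at $z_j$, for $\zeta\in\{\pm1\}^K$. All are $L$-Lipschitz.

With probability $\beta$ a trajectory is *moving*: all its states are independent draws from $\bar p$. Otherwise it is *parked*: it stays at one uniformly chosen center. This is a Markov chain that ignores the control.

Concatenate the moving trajectories, demonstrations first, to obtain an independent sequence with law $\bar p$. Let $\Omega$ be the event that both of the following hold:

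- at least $\beta'M$ demonstrations are moving;
- every prefix of this sequence of length $j>T$ contains each $c\in\bar C$ more than $(\nu/\beta')j\bar p_c$ times.

By the strong law of large numbers, $\Pr(\Omega)\ge1-2\epsilon$ for large $T$.

We claim that on $\Omega$ each $\mathcal D_N$ consists of the parked demonstrations and a prefix of length $j>T$ with $j\ge\beta'|\mathcal D_N|$. This holds for $N=1$. If it holds for $N$, then Lemma 4.2 applies, so the centers are safe and the states of $\bar C$ are risky. A moving rollout is then appended in full, and a parked one adds nothing. This proves the claim for $N+1$.

With probability at least $(1-\beta)(1-\epsilon)-2\epsilon$, the event $\Omega$ occurs and rollout $N$ is parked at a center $z_j$ that no demonstration visited. Given the states, which do not depend on $\zeta$, the data $\mathcal D_N$ then do not depend on $\zeta_j$. The loss at $z_j$, averaged over $\zeta_j$, is therefore at least $L^2s_0$. Take $\beta$ close to $\nu$, $\epsilon$ small and $s_0$ close to $s_d$. ■

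In both constructions the states at times $1,\dots,T$ lie in a finite set. DAgger with a consistent learner therefore incurs loss in only finitely many rollouts.

**Kernel Analysis.** We finally ask whether another kernel does better. Consider the mixtures
$$k(x,y)=\int_0^\infty e^{-\gamma\|x-y\|^2}d\mu(\gamma), \tag{5}$$
with $\mu$ a probability measure on $(0,\infty)$. By Schoenberg's theorem [11], these are exactly the continuous radial kernels with $k(x,x)=1$ that vanish at infinity and are positive definite in every dimension. They include the Laplace, Matérn and rational quadratic kernels, and all are strictly positive definite.

Shrinking a kernel shrinks its reach, so a common scale is needed. Say that $k$ *bridges at* $\ell$ if the SVM trained on two states at distance $2\ell$ declares their midpoint safe. By Lemma 4.2, the Gaussian kernel bridges at $\ell>0$ exactly when $\ell^2<w\sigma^2$. Here $w\approx0.609$ is the positive root of $2e^{-w}=1+e^{-4w}$.

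The next lemma is proved by the classical single-crossing method [5].

*Lemma 4.6:* Let $z_0=e^{-w}$, and let $\xi_0$ be uniform on $\{1,z_0^4\}$, so that $\mathbb E\xi_0=z_0$. Let $\xi_1$ be a nonconstant random variable with finitely many values in $(0,1]$ and mean $z_1\le z_0^4$. Put $H_i(\gamma)=z_i^\gamma-\mathbb E\xi_i^\gamma$. Then there is $\lambda>0$ with $H_1(\gamma)\ge\lambda H_0(\gamma)$ for all $\gamma>0$.

*Proof:* Let $A_i(r)=\mathbb E(\xi_i-r)_+-(z_i-r)_+$. This function is nonnegative, vanishes near $0$, and is not identically zero. Taylor's formula with integral remainder gives
$$H_i(\gamma)=\gamma(1-\gamma)\int_0^1r^{\gamma-2}A_i(r)\,dr .$$
Choose $\lambda>0$ so that $\Delta=A_1-\lambda A_0$ satisfies $\int_0^1\Delta(r)\,dr/r=0$.

Direct computation gives $A_0(r)=\frac12\min\{(r-z_0^4)_+,\,1-r\}$. So $\Delta\ge0$ on $(0,z_0^4]$, and $A_0(r)/(1-r)$ is nondecreasing. For $z_0^4\le r<1$ we have $r\ge z_1$, so
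$$\frac{A_1(r)}{1-r}=\mathbb E\,\frac{(\xi_1-r)_+}{1-r},$$
which is nonincreasing because $\xi_1\le1$. Hence there is $r_0\in(0,1]$ with $\Delta\ge0$ to its left and $\Delta\le0$ to its right. By the choice of $\lambda$,
$$H_1(\gamma)-\lambda H_0(\gamma)=\gamma\int_0^1(1-\gamma)\big(r^{\gamma-1}-r_0^{\gamma-1}\big)\Delta(r)\frac{dr}r .$$
The integrand is nonnegative on both sides of $r_0$. ■

*Theorem 4.7:* Let $d\ge4$, $n\ge24$ and $0<\nu<1$. Every kernel of the form (5) that bridges at $\ell$ has
$$F_k(n,d)\ge\frac{\ell^2}{w}\,s(n,d).$$
Gaussian kernels that bridge at $\ell$ approach this bound as $\sigma^2\downarrow\ell^2/w$.

*Proof:* Rescale so that $\ell^2=w$, and write $s=s(n,d)$. The 24 normalized vectors $\pm e_i\pm e_j$ in $\mathbb R^4$, with equal weights, give
$$\mathcal E_{24,4}(2.5)\le\frac{e^{2.5}+8+6e^{-2.5}+8e^{-5}+e^{-7.5}}{24}<1 .$$
Thus $s>2.5>4w$.

Take a minimizer in (2) at $s$ and scale it to radius $\sqrt s$. Let $X,X'$ be independent draws from it, and put $\xi_1=e^{-\|X-X'\|^2}$. Since $\mathcal E_{n,d}(s)=1$, the mean of $\xi_1$ is $z_1=e^{-s}\le z_0^4$. It is nonconstant, as it equals $1$ with positive probability. Lemma 4.6 gives
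$$\begin{aligned}
\mathbb E\,k(0,X)-\mathbb E\,k(X,X')&=\int H_1\,d\mu\\
&\ge\lambda\int H_0\,d\mu>0 .
\end{aligned}$$
The last integral is the value of $f-\rho$ at the midpoint in the two-state problem, which is positive because $k$ bridges at $\ell$.

Now balance the support of $X$ for the kernel $k$. This does not raise the energy. It also leaves the value at the origin unchanged, since all points have the same norm. So $f_p(0)>\rho_p$. Listing the points with multiplicities as in Theorem 4.3 makes the origin safe at squared distance $s$.

The claim about Gaussian kernels follows from Theorem 4.3. ■

## V. Discussion of Analysis

The factor $\log\frac1{\nu\rho}$ in the distance bound of [6] can be replaced by $s_d=c_*d+O(1)$. This number depends on neither the data nor $\nu$, and no smaller number depending only on $d$ works. For consistent learners, a limiting loss of at most $\varepsilon$ on every task can be guaranteed exactly when $\sigma^2\le\varepsilon/(L^2s_d)$. The bandwidth must therefore shrink like $d^{-1/2}$. By Theorem 4.7, other Gaussian mixtures do not shorten the reach at the same bridging scale.

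Approaching $s_d$ takes exponentially many distinct states in $d$, because $s(n,d)\le\log n$. For image-sized states the relevant value is $\log n-O(1)$, which simplices already achieve.

Three questions remain. We have explicit equations for $s(n,d)$ only in the cases of Corollary 4.4(a) and in the limit $n\to\infty$. The task in Theorem 4.5(b) tolerates no error in its first control, and we do not know whether the factor $1-\nu$ in part (c) is optimal for dynamics that ignore the control. Finally, Theorem 4.7 does not cover compactly supported or non-radial kernels.
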